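# Free on Average: Self-concordance in All Exponential Families and an Application to Fitting by Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every natural exponential family, of any dimension and with any base distribution, is self-concordant outside a small subset of each segment of parameters. We then show that the fast rates usually derived from self-concordance hold for every family when it is fitted by simulation. Given only draws from members of a $d$-parameter family, one can maximize its likelihood, or solve the dual maximum entropy problem, to accuracy $\varepsilon$ with $O(d\log R+d\log(2d)/\varepsilon)$ draws. Here $R$ is the initial suboptimality, and no other property of the family enters. At least $\Omega(d\log R+d/\varepsilon)$ draws are necessary. For the cumulative version of the problem we determine the minimax regret up to a constant factor. To our knowledge, these are the first such bounds with no polynomial dependence on the size of the parameter, the range of the statistic, the curvature or the stretch factor.

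## 1 Introduction

Natural exponential families (NEFs) with a vector parameter [Bro86] include log-linear models, Ising models, exponential random graph models and maximum entropy distributions on combinatorial structures. This paper asks what holds for all of them at once, and makes two main contributions.

1. We show that self-concordance is free *on average*. Along any segment of parameters, the stretch factor obeys a tail bound with universal constants and no dependence on the dimension (Theorem 3).
2. We determine, up to a factor $\log(2d)$, how many draws are needed to fit an arbitrary NEF by simulation (Theorems 7 and 9). The term that grows with the accuracy does not depend on the family. For cumulative regret, our upper and lower bounds match (Theorems 6 and 9).

Our starting point is the work of Liu, Ayoub, Sentenac, Tan and Szepesvári [LAS+24]. They prove that single-parameter NEFs with subexponential tails are self-concordant, note that this yields fast rates for stochastic optimization, and ask about other exponential families. Their stretch factor depends on the base distribution, and necessarily so. We remove this dependence from the rates in every dimension, without any tail assumption.

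Self-concordance lets one replace a loss by its quadratic expansion. It is used for this purpose in estimation [Bac10], stochastic optimization [Bac14] and bandits [FACF20]. Universal constants are known for special base distributions, such as the uniform distribution on a convex body [BE15]. For discrete models the stretch factor can be very large, and it can be large exactly at the parameter one is looking for (Example 4).

Fitting by simulation is the standard approach when the normalizing constant is intractable [You88, GT92, Sni02]. For a fixed regular family, averaged stochastic approximation has asymptotic error $d/(2T)$ after $T$ draws [PJ92]. The finite-time guarantees we know of depend polynomially on the radius of the parameter set, the range of the statistic or the inverse curvature [Bac14, Dom15, AFM17]. The ellipsoid method needs only the logarithm of the radius if the normalizing constant can be evaluated exactly [SV14, SV19]. However, the gradient accuracy required in those analyses costs a number of draws that is polynomial in the radius. We obtain the logarithmic dependence and the $1/T$ rate together, from draws alone.

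Several ingredients have precedents. Our main algorithm is a soft centre-of-gravity method [BV04], related to exponential weights [HAK07] and to the density updates of [PPS22]. That a cutting plane need only be accurate in the direction of the minimizer is used in [MOSZ25]. Our one-sided moment inequality is a form of the central condition [EGM+15], and logistic transforms of likelihood ratios appear in [Ben76, GH12]. One of our lower bounds adapts the nested constructions of [NY83, BGP17].

Section 2 reviews multi-parameter NEFs. Section 3 proves self-concordance on average, and gives a substitute that is valid at every parameter. Section 4 applies the substitute to fitting by simulation. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\|x\|_A=\sqrt{x^\top Ax}$. The interior and the Lebesgue measure of a set $S$ are $S^\circ$ and $|S|$. A convex body is a compact convex set with nonempty interior. Minimum and maximum are denoted by $\wedge$ and $\vee$. The letters $c,C$ stand for positive absolute constants.

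### 2.2 Multi-parameter NEFs

Let $Q$ be any probability distribution on $\mathbb R^d$. Define
$$\psi(u)=\log\int e^{u^\top y}Q(dy),\qquad \mathcal U_Q=\{u:\psi(u)<\infty\},\qquad Q_u(dy)=e^{u^\top y-\psi(u)}Q(dy).$$
The function $\psi$ is convex and lower semicontinuous. It is smooth on $\mathcal U_Q^\circ$, where $\mu=\nabla\psi$ and $H=\nabla^2\psi$ give the mean and covariance of $Q_u$ [Bro86]. For $u\in\mathcal U_Q^\circ$ and $x\in\mathcal U_Q$,
$$\mathrm{KL}(Q_u\|Q_x)=\psi(x)-\psi(u)-\mu(u)^\top(x-u).$$

**Example 1 (A rare large outcome).** Let $d=1$, $D\ge8$ and $Q\propto\delta_0+e^{-D}\delta_D$. Then $Q_u$ gives mass $p=1/(1+e^{D(1-u)})$ to the point $D$, so $\mu=Dp$ and $H=D^2p(1-p)$.

The next proposition contains the two properties of NEFs on which the paper rests.

**Proposition 2.**

(i) *If $x\in\mathcal U_Q$ and $Y\sim Q_x$, then $\mathbb E e^{Y^\top(u-x)}=e^{\psi(u)-\psi(x)}$ for all $u$.*

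(ii) *Let $h\in\mathbb R^d$ and $\lambda\ge0$ be such that $h^\top Hh+\lambda>0$. Then $u\mapsto\log(h^\top H(u)h+\lambda)+2\psi(u)$ is convex on $\mathcal U_Q^\circ$.*

*Proof.* Part (i) follows from the definition of $Q_x$. For (ii), write the variance using two independent copies:
$$e^{2\psi(u)}\big(h^\top H(u)h+\lambda\big)=\iint\Big(\tfrac12\big(h^\top(y-y')\big)^2+\lambda\Big)e^{u^\top(y+y')}Q(dy)Q(dy').$$
The right side is log-convex in $u$ by Hölder's inequality. ∎

For $d=1$ and $\lambda=0$, part (ii) is equivalent to Pearson's inequality between skewness and kurtosis.

## 3 Self-concordance of multi-parameter NEFs

### 3.1 Self-concordance at most parameters

**Definition 1 (Stretch along a segment).** Let $u_t=u_0+tv$, $t\in[0,1]$, be a segment in $\mathcal U_Q^\circ$. Let $\Lambda\succeq0$ be such that $A(t)=H(u_t)+\Lambda$ is positive definite. The *stretch function* is
$$\Gamma(t)=\sup_{h\ne0}\frac{|D^3\psi(u_t)[v,h,h]|}{h^\top A(t)h}.$$

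For $d=1$, $v=1$ and $\Lambda=0$, this is the smallest stretch function in the sense of [LAS+24]. The matrix $\Lambda$ allows for a ridge penalty.

Let $J=v^\top(\mu(u_1)-\mu(u_0))$, the symmetrized KL divergence between the endpoints. Let $\ell\ge1$ satisfy $A(t)\preceq e^\ell A(t')$ for all $t,t'$. For instance, if $H\preceq LI$ on the segment and $\Lambda=\lambda I$, then $\ell=\log(e+L/\lambda)$ works.

**Theorem 3.** *For every $d$, every $Q$, every segment and every $s>0$,*
$$\big|\{t\in[0,1]:\Gamma(t)>s\}\big|\le\frac{4\ell}{s}+\frac{8J\ell}{s^2}.$$
*Consequently $\int_0^1\Gamma(t)\,dt\le4\ell\log(e+\max\Gamma)+6\sqrt{J\ell}$.*

*Proof.* Put $r=2\ell/s$. We may assume $r<1/2$, since otherwise the first bound is trivial. Write $\Psi(t)=\psi(u_t)$ and, for a fixed $h\neq 0$, write $\phi(t)=\log h^\top A(t)h$. By Proposition 2, $\phi+2\Psi$ is convex. Hence, for $t\in[r,1-r]$,
$$\pm r\phi'(t)\le\phi(t\pm r)-\phi(t)+2\big[\Psi(t\pm r)-\Psi(t)\mp r\Psi'(t)\big].$$
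The two brackets are nonnegative, and their sum is
$$q(t)=\int_{-r}^r(r-|z|)\Psi''(t+z)\,dz.$$
Taking the supremum over $h$ gives $r\Gamma(t)\le\ell+2q(t)$. So $\Gamma(t)>s$ forces $q(t)>\ell/2$. Since $\int_r^{1-r}q\le r^2J$, this happens on a set of measure at most $2r^2J/\ell=8J\ell/s^2$. The two end intervals add $2r=4\ell/s$.

For the second claim, cap each of the two terms at $1$ and integrate over $0<s\le\max\Gamma$. ∎

Thus the segment can be cut into $O(\ell\log(e+\max\Gamma)+\sqrt{J\ell})$ pieces, on each of which $A(t)$ is constant up to a factor $e$. The worst-case stretch enters only through its logarithm, and the dimension does not enter.

**Example 4 (The fitted parameter can be exceptional).** In Example 1 take $u_t=t$ and $\Lambda=1$. Then $J\le D/2$, $\ell\asymp\log D$ and $\Gamma=D|1-2p|H/(H+1)$. We have $\Gamma>D/4$ whenever $2/D^2\le p\le1/4$. This is an interval of parameters of length $\asymp\ell/D$, so the tail bound of Theorem 3 is attained up to a constant.

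The member with mean $1$ has $p=1/D$, and so lies in this interval. Its variance is $D-1$, yet a sample of size much smaller than $D$ from it typically contains only zeros.

### 3.2 A substitute at every parameter

Example 4 shows that an algorithm cannot rely on Theorem 3 alone. We therefore transfer the problem to the Bernoulli family, whose stretch factor is at most $1$. Let
$$\chi(w)=\log\frac{2}{1+e^{-w}}=\frac w2-\log\cosh\frac w2 .$$
This function is concave, increasing and $1$-Lipschitz, with $\chi(0)=0$ and $\chi\le\log2$. Since $\chi(1)>1/3$, it satisfies $\chi(w)\ge(w\wedge1)/3$ for $w\ge0$.

**Lemma 5 (From any NEF to the logistic loss).** *Let $f=\psi+\varphi$ with $\varphi:\mathbb R^d\to\mathbb R$ convex. Let $x,u\in\mathcal U_Q$ and $Y\sim Q_x$, and put $G=Y+g$ for a subgradient $g$ of $\varphi$ at $x$. Then*
$$\mathbb E e^{G^\top(u-x)}\le e^{f(u)-f(x)},\tag{1}$$
$$\mathbb E e^{-\chi(G^\top(x-u))}\le e^{-\chi(f(x)-f(u))}.\tag{2}$$

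*Proof.* Proposition 2(i) and the subgradient inequality give (1). Then (2) follows from the identity $e^{-\chi(w)}=(1+e^{-w})/2$. ∎

Inequality (2) plays the role of the tail bound that [LAS+24] derive from self-concordance. It is one-sided, but it involves no constant that depends on $Q$. Section 4 uses this lemma and does not use Theorem 3.

## 4 Fitting by Simulation

### 4.1 Simulation model

The learner knows a convex body $\mathcal U\subset\mathbb R^d$ and a convex function $\varphi:\mathbb R^d\to\mathbb R$, but it does not know $Q$. It wants to minimize $f=\psi+\varphi$ over $\mathcal U$.

In round $t$ it selects $X_t\in\mathcal U\cap\mathcal U_Q$ and receives one draw $Y_t\sim Q_{X_t}$. It can then form $G_t=Y_t+g_t$, where $g_t$ is a subgradient of $\varphi$ at $X_t$. This is a bandit problem whose arms are natural parameters.

**Assumption 1 (Well-posedness).** $\mathcal U^\circ\subset\mathcal U_Q$.

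No margin is required, so $\psi$ may be infinite on the boundary of $\mathcal U$. By lower semicontinuity, $f$ has a minimizer $u_\star$ in $\mathcal U$. Define the gap and the regret by
$$\Delta(u)=f(u)-f(u_\star),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big(\Delta(X_t)\wedge1\big).$$
Let $R\ge2$ be any number such that $\Delta\le R$ on at least half of the volume of $\mathcal U$. Such an $R$ always exists. We cap the gaps in the regret because even the first query can have a gap of order $R$.

The main case is $\varphi(u)=-b^\top u$. If $b$ is the mean of a data set, then $f$ is the average negative log-likelihood. If moreover $u_\star\in\mathcal U^\circ$, then $Q_{u_\star}$ has mean $b$ and
$$\Delta(u)=\mathrm{KL}(Q_{u_\star}\|Q_u).$$
Other choices of $\varphi$ add convex penalties.

### 4.2 The soft centroid algorithm and its regret

The algorithm treats every draw as a labelled example for logistic regression. It then plays the mean of a tempered posterior.

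> **Algorithm 1: Soft centroid**
>
> **Require:** a convex body $K\subset\mathcal U$ and a tolerance $\rho\in[0,1/20]$.
>
> Let $\pi_1$ be uniform on $K$. For $t=1,2,\dots$:
>
> 1. Let $c_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$.
> 2. Select any $X_t$ with $\|X_t-c_t\|_{\Sigma_t^{-1}}\le\rho$, and obtain $G_t$.
> 3. Set $\pi_{t+1}(du)\propto\exp\big(\tfrac1{16}\chi(G_t^\top(X_t-u))\big)\,\pi_t(du)$.

Each $\pi_t$ has an explicit log-concave density. Its mean and covariance can therefore be approximated with polynomial-time log-concave samplers [LV07], and the tolerance absorbs the error. The theorems below count draws.

**Theorem 6 (Regret upper bound).** *Run Algorithm 1 with $K=\mathcal U$ and $\rho^2\le1/(3200T)$. Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le48\,d\log\Big(3+\frac{3RT}{d}\Big)+3\log\frac1\delta .$$

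With $\rho=0$, the algorithm needs no knowledge of $R$, $T$ or $\delta$.

### 4.3 The number of draws needed for one good parameter

Returning a random iterate of Algorithm 1 gives accuracy $\varepsilon$, with constant probability, after $O(\varepsilon^{-1}d\log(R/\varepsilon))$ draws. Our main result separates $R$ from $\varepsilon$.

**Theorem 7.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. There is an algorithm which, given $\mathcal U,\varphi,R,\varepsilon,\delta$, uses at most*
$$C\left(d\log R+\frac{d\log(2d)+\log^3(2/\delta)}{\varepsilon}\right)$$
*draws and, under Assumption 1, returns $\hat u$ with $\Delta(\hat u)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof sketch for Theorem 7.**

*Step 1: Rounding.* We run Algorithm 1 with queries drawn at random from a small ellipsoid around $c_t$. Most queries have a small gap, so one of these ellipsoids lies mostly inside a sublevel set of $f$. Meanwhile, the posterior never loses track of that sublevel set. Together these facts give a body that contains the sublevel set and is not much larger in volume.

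*Step 2: Batching.* A sum of $m$ draws is one draw from another NEF, whose objective is $mf$. We repeat Step 1 with growing batches, so that most of the volume is removed while queries are still cheap.

*Step 3: Selection.* Values of $f$ are not observed. We compare candidates by sampling at their midpoints and then average a compatible subset. ∎

For $n\ge d$ data points, the natural accuracy for the average log-likelihood is $d/n$. At constant confidence, Theorem 7 reaches it with $O(d\log R+n\log(2d))$ simulated points, whatever the model. Approximate samplers also suffice: by coupling, a total variation error of $\delta/T$ in each of $T$ draws adds at most $\delta$ to the failure probability.

**Corollary 8 (Maximum entropy from a sampler).** *Let $Q$ be uniform on $\mathcal Y\subset\{0,1\}^d$, and suppose $b+\zeta B\subset\operatorname{conv}\mathcal Y$ for a known $\zeta>0$. Let $P_\star$ have maximum entropy among distributions on $\mathcal Y$ with mean $b$. Then*
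$$O\big(d\log(d/\zeta)+d\log(2d)/\varepsilon\big)$$
*draws suffice to find $\hat u$ with $\mathrm{KL}(P_\star\|Q_{\hat u})\le\varepsilon$, with probability at least $0.99$.*

*Proof.* For $f(u)=\psi(u)-b^\top u$ we have $f(0)=0$ and $f(u)\ge\zeta\|u\|-d\log2$. So the global minimizer is interior to $\mathcal U=(d/\zeta)B$, and $P_\star=Q_{u_\star}$. Since $f$ is $\sqrt d$-Lipschitz, Theorem 7 applies with $R=2d^{3/2}/\zeta$. ∎

The number of draws stays polynomial even when $b$ is exponentially close to the boundary.

### 4.4 Lower bounds

**Theorem 9.** *Let $\mathcal U=[-1,1]^d$, $\varphi=0$ and $R\ge(16+2\log d)^2$. Consider all $Q$ with $\mathcal U_Q=\mathbb R^d$ and $\max_{\mathcal U}\Delta\le R$.*

(i) *For every randomized learner and every $T$, some such $Q$ has*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\min\{T,\ d\log(R+RT/d)\}.$$

(ii) *Let $\varepsilon\in(0,1]$. If a learner uses at most $T$ draws and attains $\Delta(\hat u)\le\varepsilon$ with probability at least $2/3$ for every such $Q$, then $T\ge c(d\log R+d/\varepsilon)$.*

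The regret never exceeds $T$. Hence, for $R$ in this range, Theorem 6 is optimal up to a constant factor, and Theorem 7 is optimal up to the factor $\log(2d)$ at constant confidence.

### 4.5 A stochastic Newton method

Lemma 5 also yields a much simpler algorithm, at the price of roughly squaring the regret bound. It is a clipped form of the online Newton step [HAK07], and it costs $O(d^2)$ operations and one projection per draw.

Suppose that $\mathcal U\subset\mathcal U_Q$, and rescale so that $\mathcal U$ has diameter at most $1$. Given $L>0$, set
$$\beta=5d\log(1+TL^2)+2\sqrt{\log(1/\delta)}+3 .$$
Start from $A_1=I$ and any $X_1\in\mathcal U$, and iterate
$$Z_t=\frac{G_t}{1\vee\|G_t\|_{A_t^{-1}}},\qquad A_{t+1}=A_t+\frac{Z_tZ_t^\top}{\beta},\qquad X_{t+1}=\arg\min_{x\in\mathcal U}\big\|x-X_t+A_{t+1}^{-1}Z_t\big\|_{A_{t+1}} .$$

**Theorem 10.** *With probability at least $1-\delta$, either $\max_{t\le T}\|G_t\|>L$ or $\mathrm{Regret}(T)\le\beta^2$.*

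Since $L$ appears only inside a logarithm, a very crude bound on the draws is enough.

## 5 Conclusions and Future Work

Every NEF is self-concordant on average along segments, with universal constants. Fitting by simulation needs even less: the cost is, up to a logarithm of the dimension, the sum of a cutting-plane term $d\log R$ and a Gaussian term $d/\varepsilon$.

Two gaps remain. We do not know whether the factor $\log(2d)$ in Theorem 7 is necessary, and we have not optimized its dependence on $\delta$. We also do not know whether a method with $O(d^2)$ work per draw can attain the optimal regret.

## References

[AFM17] Y. Atchadé, G. Fort, E. Moulines. On perturbed proximal gradient algorithms. *JMLR*, 2017.

[Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

[Bac14] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 2014.

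[BE15] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[Ben76] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.

[BGP17] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

[Bro86] L. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

[BV04] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[Dom15] J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NeurIPS*, 2015.

[EGM+15] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[FACF20] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

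[GH12] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.

[GT92] C. Geyer, E. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 1992.

[HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.

[KPB61] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961.

[LAS+24] S. Liu, A. Ayoub, F. Sentenac, X. Tan, C. Szepesvári. Almost free: self-concordance in natural exponential families and an application to bandits. *NeurIPS*, 2024. arXiv:2410.01112.

[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[MOSZ25] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. 2025.

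[NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[PJ92] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[PPS22] R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

[Sni02] T. Snijders. Markov chain Monte Carlo estimation of exponential random graph models. *J. Soc. Struct.*, 2002.

[SV14] M. Singh, N. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

[SV19] D. Straszak, N. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.

[You88] L. Younes. Estimation and annealing for Gibbsian fields. *Ann. Inst. H. Poincaré*, 1988.

## Appendix A. On log-concave distributions

Affine images of log-concave distributions are log-concave. We use four classical facts about a real random variable $W$ with a log-concave density and variance $\sigma^2>0$. The first three are in [LV07, Section 5], and the last is in [KPB61].

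- (F1) $\mathbb P(W\le\mathbb EW)\ge1/e$.
- (F2) The density of $W$ is at most $1/\sigma$.
- (F3) $\mathbb P(|W-\mathbb EW|>r\sigma)\le e^{1-r}$ for $r>1$.
- (F4) If $W\ge0$, then $\mathbb EW^2\le2(\mathbb EW)^2$.

**Lemma 11.** *If such a $W$ has $|\mathbb EW|\le\rho\sigma$ with $\rho\le1/20$, then $\mathbb P(W<0)\ge0.3$ and*
$$\mathbb Ee^{\chi(W)/16}\le1+200\rho^2 .$$

*Proof.* Let $W_\pm$ be the positive and negative parts of $W$, and let $\alpha_\pm=\mathbb EW_\pm$. By (F1) and (F2),
$$\mathbb P(W\le-t)\ge1/e-\rho-t/\sigma\qquad(t\ge0).$$
Taking $t=0$ gives the first claim. Integrating in $t$ gives $\alpha_-\ge\frac\sigma2(1/e-\rho)^2\ge\sigma/20$. Applying (F4) to $-W$ conditioned on $W<0$ gives $\mathbb EW_-^2\le7\alpha_-^2$.

For $w\ge0$ we have $\chi'(w)=1/(1+e^w)\le8/(4+w)^2$, and so $\chi(w)\le2w/(4+w)$. Since $e^x-1\le x/(1-x/2)$ on $[0,2)$,
$$e^{\chi(w)/16}-1\le\frac1{32}\cdot\frac{w}{1+15w/64}.$$
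Also $\chi(-w)\le-w/2$, and so
$$e^{\chi(-w)/16}-1\le-\frac1{32}\cdot\frac{w}{1+w/32}.$$
We apply Jensen's inequality to the first bound. For the second, the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{W_-}{1+W_-/32}\ge\frac{\alpha_-^2}{\alpha_-+\mathbb EW_-^2/32}\ge\frac{\alpha_-}{1+14\alpha_-/64}.$$
Therefore
$$32\big(\mathbb Ee^{\chi(W)/16}-1\big)\le\frac{\alpha_+-\alpha_--\alpha_+\alpha_-/64}{(1+15\alpha_+/64)(1+14\alpha_-/64)}.$$
If $\alpha_+\le\alpha_-$, the right side is nonpositive. Otherwise $\alpha_+-\alpha_-\le\rho\sigma\le20\rho\alpha_-$, and the numerator is at most $20\rho\alpha_--\alpha_-^2/64\le6400\rho^2$. ∎

The first claim shows that Algorithm 1 makes only legal queries. If $X_t\notin K^\circ$, then some nonconstant function $W(u)=a^\top(u-X_t)$ is nonnegative on $K$. Under $\pi_t$ it satisfies $|\mathbb EW|\le\rho\sigma$, which contradicts the lemma.

## Appendix B. Proof of the regret upper bound

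Let $S(\gamma)=\{u\in\mathcal U:\Delta(u)\le\gamma\}$, which is compact and convex. For $\lambda\in(0,1]$, convexity gives $(1-\lambda)u_\star+\lambda S(\gamma)\subset S(\lambda\gamma)$. Hence
$$|S(\lambda\gamma)|\ge\lambda^d|S(\gamma)|,\qquad |S(\gamma)|\ge\tfrac12\big(1\wedge(\gamma/R)\big)^d\,|\mathcal U|.\tag{3}$$

**Lemma 12.** *Let $\gamma>0$ and suppose $S=S(\gamma)\subset K$. Let $\nu$ be uniform on $S$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge0$,*
$$\frac13\sum_{s=1}^t\big(\Delta(X_s)\wedge1\big)+16\,\mathrm{KL}(\nu\|\pi_{t+1})\le16\log\frac{|K|}{|S|}+(\gamma+3200\rho^2)t+\log\frac1\delta .$$

*Proof.* Write $W_s(u)=G_s^\top(X_s-u)$ and $L_t(u)=\sum_{s\le t}\chi(W_s(u))$.

Fix the data. Under $\pi_s$, the function $W_s$ is either zero or satisfies the hypothesis of Lemma 11. So each update has a normalizing constant of at most $1+200\rho^2$, and
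$$\mathrm{KL}(\nu\|\pi_{t+1})\le\log\frac{|K|}{|S|}-\frac1{16}\int L_t\,d\nu+200\rho^2t.\tag{4}$$

By (2), for each $u\in S$ the process
$$N_t(u)=\exp\Big(\sum_{s\le t}\chi\big(f(X_s)-f(u)\big)-L_t(u)\Big)$$
is a nonnegative supermartingale starting at $1$. So is $\int N_t\,d\nu$. By Ville's inequality, with probability at least $1-\delta$ this mixture never exceeds $1/\delta$. On that event, Jensen's inequality gives $\int\log N_t\,d\nu\le\log(1/\delta)$.

For $u\in S$,
$$\chi\big(f(X_s)-f(u)\big)\ge\chi(\Delta(X_s))-\gamma\ge\tfrac13\big(\Delta(X_s)\wedge1\big)-\gamma .$$
It follows that
$$\int L_t\,d\nu\ge\frac13\sum_{s\le t}\big(\Delta(X_s)\wedge1\big)-\gamma t-\log\frac1\delta .$$
Substituting this into (4) completes the proof. ∎

*Proof of Theorem 6.* Apply Lemma 12 with $\gamma=d/T$, drop the KL term, and use (3). This gives
$$\mathrm{Regret}(T)\le48d\log\big(1\vee(RT/d)\big)+48\log2+3d+3+3\log(1/\delta).$$
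Finally, $48\log2+3d+3\le48d\log3$. ∎

## Appendix C. Proof of Theorem 7

### C.1 Rounding a sublevel set

**Lemma 13.** *Let $S=S(1/100)$. Suppose we are given a convex body $K$ with $S\subset K\subset\mathcal U$, and a number $V\ge1\vee\log(|K|/|S|)$. Using $\lceil300V\rceil$ draws, one can find a convex body $K'\subset K$ such that, with probability at least $1-2e^{-V}$:*

(a) *at least three quarters of the queries have gap at most $1$;*

(b) *$S\subset K'$ and $|K'|\le(C_0dV)^d|S|$, where $C_0=1.28\cdot10^7$.*

*Proof.* Run Algorithm 1 for $T=\lceil300V\rceil$ rounds with $\rho=1/600$. Draw $X_t$ uniformly from any ellipsoid $\mathcal E_t$ satisfying
$$c_t+\tfrac\rho2\Sigma_t^{1/2}B\subset\mathcal E_t\subset c_t+\rho\Sigma_t^{1/2}B .$$
Let $\tau\le T$ minimize $|\mathcal E_t|$. Let $K'$ be the intersection of $K$ with the dilation of $\mathcal E_\tau$ by the factor $64000dV$ about its centre.

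*Part (a).* Apply Lemma 12 with $\delta=e^{-V}$. Its right side is at most $17V+T/50$ for $t\le T$. So at most $51V+0.06T\le T/4$ queries have gap above $1$. The lemma also gives $\mathrm{KL}(\nu\|\pi_t)\le2V$ for all $t\le T$.

*Volume.* Let $p_t$ be the fraction of $\mathcal E_t$ lying outside $S(1)$. This is the conditional probability that $\Delta(X_t)>1$. By (a) and the Azuma–Hoeffding inequality, $\sum_tp_t\le T/2$, except on a further event of probability $e^{-T/8}\le e^{-V}$. Some $t$ then has $p_t\le1/2$. By (3),
$$|\mathcal E_\tau|\le|\mathcal E_t|\le2|S(1)|\le2\cdot100^d|S|,$$
which gives the volume bound.

*Containment.* Let $\xi$ be an affine function with mean $0$ and variance $1$ under $\pi_\tau$. Let $E=\{|\xi|>13V\}$. The data processing inequality gives
$$\nu(E)\log\frac1{\pi_\tau(E)}\le\mathrm{KL}(\nu\|\pi_\tau)+\log2 .$$
By (F3), therefore, $\nu(E)\le(2V+\log2)/(13V-1)\le1/4$.

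Fix $u\in S$ and put $\lambda=1/(2d)$. The set $(1-\lambda)(S\setminus E)+\lambda u$ lies in $S$ and has $\nu$-measure at least $\frac34(1-\lambda)^d\ge\frac38$. So it meets $S\setminus E$, which implies $\lambda|\xi(u)|\le26V$. Taking the supremum over $\xi$,
$$\|u-c_\tau\|_{\Sigma_\tau^{-1}}\le52dV.$$

Let $\hat c$ be the centre of $\mathcal E_\tau$. Then $\|\hat c-c_\tau\|_{\Sigma_\tau^{-1}}\le\rho$, and
$$\mathcal E_\tau-\hat c=\tfrac12(\mathcal E_\tau-\mathcal E_\tau)\supset\tfrac\rho2\Sigma_\tau^{1/2}B.$$
Since $2(52dV+\rho)/\rho\le64000dV$, we conclude that $u\in K'$. ∎

### C.2 Selecting a candidate

**Lemma 14.** *Let $z_1,\dots,z_k\in\mathcal U^\circ$, and suppose that more than half of them have gap at most $\gamma$. Using at most $k^2\lceil\gamma^{-1}\log(k^2/\delta)\rceil$ draws, one can find a point whose gap is at most $4\gamma$ with probability at least $1-\delta$.*

*Proof.* Call a candidate *good* if its gap is at most $\gamma$. For each pair $z,z'$ of candidates, query the midpoint $w$ a total of $\lceil\gamma^{-1}\log(k^2/\delta)\rceil$ times. Let $\bar G$ be the average of the resulting vectors $G_t$. By (1), Markov's inequality and a union bound, with probability at least $1-\delta$ every pair satisfies
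$$\bar G^\top(y-w)\le f(y)-f(w)+\gamma\qquad\text{for }y\in\{z,z'\}.\tag{5}$$

Call the pair *compatible* if $|\bar G^\top(z-w)|\le2\gamma$. Since $z'-w=-(z-w)$, inequality (5) has two consequences. Any two good candidates are compatible. A compatible pair with at least one good member has $\Delta(w)\le4\gamma$.

Delete incompatible pairs, one at a time, until none remains. Return the mean of the surviving candidates. Each deletion removes at least one bad candidate, so the good ones keep a strict majority. We can therefore match each bad survivor with a distinct good survivor. The mean is then a convex combination of good candidates and midpoints of matched pairs, and so its gap is at most $4\gamma$. ∎

### C.3 Completing the proof

The sum of $m$ independent draws from $Q_x$ is a draw from the tilt of $Q^{*m}$ at $x$. Thus Lemma 13 applies to $mf=m\psi+m\varphi$, at a cost of $m$ draws per query. Set
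$$m=\lceil4/\varepsilon\rceil,\qquad m_j=\lceil4^{-j}m\rceil,\qquad V_j=2^j\big(100d\log(2d)+\log(12/\delta)\big),\qquad S_j=S\Big(\frac1{100m_j}\Big).$$
Let $j_0\ge0$ be the least index with $V_{j_0}\ge d\log(200Rm)$, and let $K_{j_0}=\mathcal U$. For $j=j_0,\dots,0$, apply Lemma 13 to $m_jf$, $K_j$ and $V_j$, and call the output $K_{j-1}$.

We check by induction that $S_j\subset K_j$ and $\log(|K_j|/|S_j|)\le V_j$, provided the earlier phases succeed. For $j=j_0$ this follows from (3).

Suppose that phase $j\ge1$ succeeds. Since $m_j\le m_{j-1}\le4m_j$, we have $S_{j-1}\subset K_{j-1}$. Lemma 13 and (3) also give
$$\log\frac{|K_{j-1}|}{|S_{j-1}|}\le d\log(4C_0d^2)+d\log\frac{V_j}{d}\le0.4V_j+0.1V_j=V_{j-1},$$
where we used $V_j/d\ge100\log(2d)$. This completes the induction.

The probability that some phase fails is at most $\sum_j2e^{-V_j}\le4e^{-V_0}\le\delta/3$. The total number of draws is at most
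$$301\sum_{j=0}^{j_0}V_jm_j\le602\,(mV_0+V_{j_0})\le C\,(mV_0+d\log R).$$

In phase $0$, at least three quarters of the queries have gap at most $1/m$ for the original objective $f$. Choose $k=\lceil8\log(3/\delta)\rceil$ of that phase's queries independently and uniformly. By Hoeffding's inequality, more than half of the chosen points have gap at most $1/m$, except with probability $\delta/3$.

Finally, apply Lemma 14 with $\gamma=1/m$ and failure probability $\delta/3$. It returns a point with gap at most $4/m\le\varepsilon$, using at most $Cm\log^3(2/\delta)$ further draws. ∎

## Appendix D. Proof of the lower bounds

We use two distributions over instances. In both, $\hat u$ denotes an arbitrary point produced by the learner after $t\ge0$ draws.

### D.1 Gaussian instances

**Lemma 15.** *There is a random instance with $\max_{\mathcal U}\Delta\le1$ on which $\Delta(\hat u)>\frac{d}{100(d+t)}$ with probability at least $1/2$, for every $t$.*

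*Proof.* Let $\theta$ be uniform on $\mathcal U$, and let $Q=\mathcal N(-\theta/(2d),I/(2d))$. Then $\Delta(u)=\|u-\theta\|^2/(4d)\le1$. Whatever the queries, the vectors $X_s-2dY_s$ are independent $\mathcal N(\theta,2dI)$ given $\theta$. Their mean is therefore sufficient. Its density $p_\theta$ satisfies
$$\int\sup_{\theta\in\mathcal U}p_\theta(z)\,dz=\Big(1+\sqrt{t/(\pi d)}\Big)^d,$$
and this factor equals $1$ when there are no observations.

The event $\Delta(\hat u)\le\gamma$ confines $\theta$ to a ball of radius $\sqrt{4d\gamma}$, whose volume is at most $(8\pi e\gamma)^{d/2}$. Its probability is thus at most
$$\Big[\sqrt{2\pi e\gamma}\,\big(1+\sqrt{t/(\pi d)}\big)\Big]^d\le\big[2e(\pi+1)\gamma(1+t/d)\big]^{d/2}.$$
For $\gamma=d/(100(d+t))$, this is below $1/2$. ∎

### D.2 Finitely supported instances

Put $a=16+2\log d$ and $n=\lfloor\log_{16}(R/a)\rfloor$. Since $R\ge a^2$, we have $n\ge1$ and $n\ge(\log R)/12$.

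**Lemma 16.** *There is a random instance with $\max_{\mathcal U}\Delta\le R$ on which $\Delta(\hat u)>1$ with probability at least $3/8$, for every $t\le nd/32$.*

*Proof. Construction.* For $1\le k\le n$, let $a_k=16^{n-k}a$ and $\lambda_k=4^ka_k$. For a string $w\in\{\pm1\}^k$, let $z_w=\sum_{j\le k}w_j4^{-j}$.

With each coordinate $i$ and string $w$ of length $k$, associate two atoms. They are located at $\pm\lambda_ke_i$ and have weights $\exp(\mp\lambda_kz_w-a_k/2)$. After tilting by $u$, their total weight is $M_w(u_i)$, where
$$M_w(x)=2e^{-a_k/2}\cosh\big(\lambda_k(x-z_w)\big).$$

Draw $\omega_1,\dots,\omega_d$ independently and uniformly from $\{\pm1\}^n$. Call the atoms of $(i,w)$ *present* if $w$ is a nonempty prefix of $\omega_i$. Let $Q$ be the normalized sum of the present atoms. Up to an additive constant, $f=\log F$, where $F(u)$ is the total tilted weight of the present atoms. On $\mathcal U$ we have $\Delta\le2\lambda_1\le R$.

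*A good point determines $\omega$.* For a prefix $w$ of $\omega_i$ of length $k$, we have $|z_{\omega_i}-z_w|\le4^{-k}/3$. Hence
$$\min_{\mathcal U}F\le d\sum_k2e^{-a_k/6}\le d.$$
If $|u_i-z_{\omega_i}|\ge4^{-n}$ for some $i$, then $F(u)\ge e^{a/2}=e^8d$. For strings $w$ of length $n$, the numbers $4^nz_w$ are distinct odd integers. So any given point has gap at most $1$ for at most one value of $\omega$.

*Children outweigh later descendants.* Let $w$ have length $k-1\le n-2$, and write $x=z_w+z$. At $x$, the two children of $w$ have total weight
$$4e^{-a_k/2}\cosh(\lambda_kz)\cosh(a_k).$$
Its four grandchildren have total weight
$$8e^{-a_k/32}\cosh(\lambda_kz/4)\cosh(a_k/4)\cosh(a_k/16).$$
The ratio of the second quantity to the first is at most $4e^{-3a_k/16}<1/2$. Summing over generations, the children of any string carry at least half the weight of all its proper extensions.

*Each draw reveals few bits.* We implement the oracle by revealing prefixes of the $\omega_i$, which are initially empty. Call the atoms of $(i,w)$ *possible* if $w$ is a prefix or an extension of the revealed part of $\omega_i$. Given a query, repeat the following trial.

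1. Propose a possible atom with probability proportional to its tilted weight.
2. Reveal further bits of the relevant $\omega_i$, one at a time, until it is known whether the atom is present.
3. If the atom is present, return its location.

Present atoms are always possible. So, given $\omega$, the returned value has the correct law. The unrevealed bits remain independent and uniform throughout.

A trial reveals at most $2$ bits in expectation. By the preceding paragraph, it succeeds with probability at least $1/4$. Thus a draw reveals at most $8$ bits in expectation.

After $t\le nd/32$ draws, all $nd$ bits have been revealed with probability at most $1/4$. Otherwise $\hat u$ identifies $\omega$ with conditional probability at most $1/2$. So $\mathbb P(\Delta(\hat u)\le1)\le5/8$. ∎

*Proof of Theorem 9.* Applying the two lemmas to each $X_t$ gives the regret lower bounds
$$\frac d{200}\log\Big(1+\frac Td\Big)\qquad\text{and}\qquad\frac38\Big(T\wedge\frac{nd}{32}\Big).$$
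The larger of the two is at least $c\min\{T,d\log(R+RT/d)\}$, which proves (i).

For (ii), Lemma 16 forces $T>nd/32$, and in particular $T>d/32$. Lemma 15 then forces $\varepsilon>d/(100(d+T))\ge d/(3300T)$. ∎

## Appendix E. Proof of Theorem 10

Let
$$W_t=G_t^\top(X_t-u_\star),\qquad w_t=Z_t^\top(X_t-u_\star),\qquad P_t=\|X_t-u_\star\|_{A_t}^2,\qquad q_t=\|Z_t\|^2_{A_{t+1}^{-1}}.$$
By (2) and Ville's inequality, with probability at least $1-\delta$,
$$\sum_{s\le t}\chi(W_s)\ge\tfrac13\mathrm{Regret}(t)-\log(1/\delta)\qquad\text{for all }t.\tag{6}$$
Assume that (6) holds and that $\|G_t\|\le L$ for all $t\le T$.

Since $q_t/\beta=1-\det A_t/\det A_{t+1}\le\log(\det A_{t+1}/\det A_t)$, we have
$$\sum_{t\le T}q_t\le\beta d\log(1+TL^2).$$

Next, $\chi(w_t)\ge\chi(W_t)-q_t$. This is clear if $Z_t=G_t$. Otherwise $q_t=\beta/(1+\beta)\ge\log2$, and moving $W_t$ towards zero lowers $\chi$ by at most $\log2$.

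Projection does not increase the $A_{t+1}$-distance to $u_\star$, so
$$P_{t+1}\le P_t+w_t^2/\beta-2w_t+q_t .$$
Suppose that $P_t\le\beta^2$. Then $|w_t|\le\beta$. The function $x^{-2}\log\cosh x$ decreases in $|x|$, and $4\log\cosh(\beta/2)\ge2\beta-4\log2\ge\beta$. Hence $w_t^2/\beta\le4\log\cosh(w_t/2)$, which gives
$$P_{t+1}\le P_t-4\chi(w_t)+q_t\le P_t-4\chi(W_t)+5q_t .$$

Now $P_1\le1$. If $P_1,\dots,P_t\le\beta^2$ with $t\le T$, then summing and using (6) gives
$$P_{t+1}+\tfrac43\mathrm{Regret}(t)\le1+5\beta d\log(1+TL^2)+4\log(1/\delta)\le\beta^2 .$$
By induction, this holds for $t=T$. ∎
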